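# Vision Transformers with positional attention and polynomial activations provably need depth to ignore clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi, Sander and Li (2022) study a Vision Transformer (ViT) whose attention depends only on position and whose activation is $u^p+\nu u$, with $p\ge3$ odd. Their images have $D$ patches. One set of $C$ patches carries the label, and polylogarithmically many other patches carry spurious features. We determine how far the number $m$ of spurious patches can be raised, assuming $\log^2D\le C\le\mathrm{polylog}(D)$ and $m\ge C$.

At fixed depth $k$, put $n=p^k$. With one head and scalar tokens, as in their model, vanishing error is possible if and only if $m=o(C^{2n})$. A second head raises the threshold to $C^{1+1/n}D^{1-1/n}$. Further heads or width do not help: above this threshold, every polynomial classifier of degree $n$ is asymptotically no better than a coin flip. We also find the minimal depth at every clutter level, up to an additive constant. When a constant fraction of the patches is spurious, it is $\log_p(\log D/\log\log D)+O(1)$ for any number of positional heads, whereas one self-attention layer with one head suffices. The lower bounds hold for all weights. The upper bounds are explicit constructions and make no claim about training.

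## 1 Introduction

Vision Transformers (Dosovitskiy et al., 2021) are not told which patches of an image belong together. To explain how they find out, Jelassi, Sander and Li (2022), henceforth JSL, divide the $D$ patches into hidden sets of size $C$. One set displays the label. Every other patch displays a random label with probability $q$. We call $m=qD$ the *clutter*. JSL analyze gradient descent on a ViT with two simplifications: its attention is *positional*, meaning independent of the image, and its activation is a polynomial. Their theorems state that this model recovers the sets, which they call patch association, and that it generalizes.

These theorems assume $m=\mathrm{poly}(C)$, so almost every patch is free of spurious features. The task itself needs no such assumption. Someone who knows the sets can classify correctly even when $q=1$, by looking for a set whose patches all agree.

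**Contributions.** How much clutter can positional attention ignore once it knows the spatial structure? The table gives our answer for the activation of JSL and $\log^2D\le C\le\mathrm{polylog}(D)$. Here $n=p^k$, $\theta\in(0,1)$ is fixed, and $k^\star=\log_p(\log D/\log\log D)$.

| Attention | Clutter threshold at fixed depth $k$ | Depth for $m=D^{1-\theta}$ | Depth for constant $q$ |
|---|---|---|---|
| Positional, one head, scalar tokens | $C^{2n}$ | $k^\star+O(1)$ | $k^\star+O(1)$ |
| Positional, two or more heads | $C^{1+1/n}D^{1-1/n}$ | $\lceil\log_p(1/\theta)\rceil$ | $k^\star+O(1)$ |
| Self-attention, one head | no limit | $1$ | $1$ |

- In Sections 2 and 3, we define the clutter threshold and extend the model of JSL to several layers and heads.
- In Section 4.1, we find the threshold for one head (Theorem 4.1). In particular, the generalization guarantees of JSL can hold only if $qD=o(C^{2p})$.
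- In Section 4.2, we prove a lower bound for all polynomial classifiers (Theorem 4.2) and match it with two heads (Theorem 4.3). At fixed depth, no logarithmic factor is lost.
- In Section 5, we compute the minimal depth (Theorem 5.1) and separate positional attention from self-attention on the distribution of JSL (Theorem 5.2).

**Notation.** We write $[D]=\{1,\dots,D\}$, $\mathbf 1_R$ for the indicator vector of a set $R$, and $e_j=\mathbf 1_{\{j\}}$. Logarithms without a base are natural. We set $\mathrm{sign}(0)=-1$. Throughout, $p$ is fixed, $D$ is sufficiently large, and limits are taken as $D\to\infty$.

## Related work

**Theory for ViTs.** JSL is the closest work. Its lower bounds concern generalized linear models and the number of samples needed when the sets are unknown. Li et al. (2023) and Huang et al. (2024) analyze the training of shallow ViTs on other distributions. We know of no earlier lower bound for deep or multi-head models on the distribution of JSL.

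**Positional attention.** Back de Luca et al. (2024) show that positional Transformers with universal MLPs simulate parallel computation with a logarithmic overhead in depth. They also note that one self-attention layer approximates a minimum, a fact we use. Urrutia et al. (2025) show that a restricted positional head cannot solve a retrieval task. Our separation holds on average over the data and allows unlimited heads and width, but it needs a polynomial activation.

**Signed attention.** Subtracting two softmax maps to cancel noise is the idea of the Differential Transformer (Ye et al., 2024), and our two-head model has this form. Gabet et al. (2026) separate one head from two for Gaussian denoising. Bakaev et al. (2025) prove depth lower bounds for ReLU networks with nonnegative weights. Our results measure how much noise subtraction removes.

**Polynomial threshold functions.** The low-degree method (Kunisky et al., 2019) bounds the mean of a polynomial relative to its standard deviation. That does not control its sign. Diakonikolas et al. (2025) prove lower bounds for signs of polynomials when the null distribution is Gaussian. Our null distribution is discrete and may be very sparse.

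The idea of comparing a polynomial with its increments through a truncated ratio comes from Kane (2014). The passage from the cube to general product spaces by two independent copies appears in Blais et al. (2010). We use the regularity lemma of Diakonikolas et al. (2014) in the form given by Meka et al. (2016). Average sensitivity bounds, including the bound of optimal order announced by OpenAI (2026), count sign changes under typical perturbations. A signal set is a perturbation of probability $(q/2)^C$, so we have to control the sizes of the increments as well.

## 2 Defining the clutter threshold

We use the distribution in Assumption 1 of JSL, with $q$ left free.

**Definition 2.1 (Data distribution).** Fix a partition of $[D]$ into sets $\mathcal S_1,\dots,\mathcal S_L$ of size $C$, a unit vector $\mathbf w^*\in\mathbb R^d$, and $q\in(0,1]$. Let $\mu$ be the law on $\{-1,0,1\}$ with $\mu(1)=\mu(-1)=q/2$. Draw a data point as follows, with all choices independent.

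- Choose $y\in\{\pm1\}$ and $\ell^*\in[L]$ uniformly.
- Set $x_j=y$ on the *signal set* $\mathcal S_{\ell^*}$, and draw $x_j\sim\mu$ elsewhere.
- Output the patches $\mathbf X_j=x_j\mathbf w^*+\boldsymbol\xi_j$, where $\boldsymbol\xi_j\sim\mathcal N\big(0,(\mathbf I-\mathbf w^*\mathbf w^{*\top})/d\big)$.

A *null image* is drawn in the same way, except that $x\sim\mu^{\otimes D}$.

**Assumption 1.** We have $d\ge D$ and $\log^2D\le C\le\mathrm{polylog}(D)$. The clutter $m=qD$ satisfies $C\le m\le D$.

This assumption is in force throughout. The error of a real function $F$ is $\mathrm{err}(F)=\mathbb P[\mathrm{sign}\,F(\mathbf X)\ne y]$.

**Definition 2.2 (Clutter threshold).** A class of models has clutter threshold $m^\star$ if the infimum of its errors tends to $0$ whenever $m/m^\star\to0$, and tends to $1/2$ whenever $m/m^\star\to\infty$.

The model may depend on the partition, on $\mathbf w^*$ and on $q$. A lower bound therefore applies to every training algorithm and every sample size.

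**Labeling function.** The labeling function of JSL adds up those set sums $\sum_{j\in\mathcal S_\ell}x_j$ whose absolute value exceeds $0.9C$. By Hoeffding's inequality, it has the strict sign of $y$ with probability at least $1-2Le^{-0.4C}=1-o(1)$, for every $q$. Measuring errors against this function instead of $y$ changes them by $o(1)$.

## 3 Setting to compare attention mechanisms

Let $\sigma(u)=u^p+\nu u$, where $p\ge3$ is odd and $\nu\ge0$. It acts on vectors entrywise.

**Definition 3.1 (Positional ViT).** A positional ViT with $H$ heads and depth $k\ge1$ computes
$$
z^{(0)}_j=\langle\mathbf v,\mathbf X_j\rangle,\qquad
\mathbf z^{(t)}=\sigma\Big(\sum_{h=1}^H\alpha_{t,h}\,\mathbf S^{t,h}\mathbf z^{(t-1)}+\mathbf b^{(t)}\Big),\qquad
F(\mathbf X)=\sum_{i=1}^Dz_i^{(k)}.
$$
Each $\mathbf S^{t,h}$ is the row-wise softmax of an arbitrary $D\times D$ matrix that does not depend on $\mathbf X$. The parameters $\mathbf v\in\mathbb R^d$, $\alpha_{t,h}\in\mathbb R$ and $\mathbf b^{(t)}\in\mathbb R^D$ are unrestricted. We write $\mathcal E_{H,k}$ for the infimum of $\mathrm{err}(F)$ over these models.

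The model of JSL is the case $H=k=1$ with no bias. Tokens are scalar because their value matrix is $[\mathbf v,\dots,\mathbf v]$. The biases allow positional encodings to enter the values. At depth $k$, the output is a polynomial in $\mathbf X$ of degree at most $n=p^k$.

**Definition 3.2 (Self-attention ViT).** Given encodings $\mathbf p_j\in\mathbb R^d$, a matrix $\mathbf W\in\mathbb R^{d\times d}$ and $\mathbf v\in\mathbb R^d$, put $\widetilde{\mathbf X}_j=\mathbf X_j+\mathbf p_j$ and
$$
F(\mathbf X)=\sum_{i=1}^D\sigma\Big(\sum_{j=1}^DS_{ij}\langle\mathbf v,\widetilde{\mathbf X}_j\rangle\Big),\qquad
S_{ij}=\frac{\exp(\widetilde{\mathbf X}_i^\top\mathbf W\widetilde{\mathbf X}_j)}{\sum_r\exp(\widetilde{\mathbf X}_i^\top\mathbf W\widetilde{\mathbf X}_r)}.
$$

This model has one layer, one head and scalar values. Its only extra freedom over the case $H=k=1$ above is that the scores see the image.

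## 4 Clutter thresholds of positional attention

### 4.1 The single-head case

**Theorem 4.1.** *Let $k\ge1$, $n=p^k$ and $s=(1024C)^{2n}/m$.*

1. *For every $\varepsilon\in(0,1)$,*
$$
\mathcal E_{1,k}\ge\frac{1-\varepsilon}{2}\Big(1-\sqrt{1-e^{-16s/\varepsilon^2}}\Big)-e^{-C}.
$$
2. *We have $\mathcal E_{1,k}\le m(n/C)^n$. If $Cq\le1$, then also $\mathcal E_{1,k}\le K_nm/C^{2n}$, where $K_n$ depends only on $n$.*

*For fixed $k$, the clutter threshold is therefore $C^{2n}$. Moreover, $\mathcal E_{1,k}\to0$ if and only if $m=o(C^{2n})$.*

Take $k=1$. Assumption 2 of JSL sets $q=\mathrm{poly}(C)/D$ without specifying the polynomial. The generalization statements in their Theorems 4.1, 4.2 and 5.1 require its degree to be below $2p$. For example, with a cubic activation and $qD=C^7$, all weights have error at least $1/2-o(1)$, including weights with perfect patch association.

We outline the lower bound here. Appendix A contains the proof.

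**Positivity.** Call a function on $\mathbb R^D$ *positive of depth $0$* if it is affine with nonnegative slopes. Call it *positive of depth $t+1$* if it is a constant plus a nonnegative combination of functions $\sigma\circ G$, with each $G$ positive of depth $t$. Up to a global sign, a single-head model is a positive function of $x$. For such functions, the effect of changing several patches is controlled by the effects of changing them separately.

**Lemma 4.1.** *Let $G$ be positive of depth $k$, and put $n=p^k$ and $\kappa=8^{3n/2}$. Fix $x\in\mathbb R^D$ and let $w_j=G(x+e_j)-G(x)\ge0$. Every nonzero vector $h$ of nonnegative integers satisfies*
$$
\kappa^{-1}\langle w,h\rangle\le G(x+h)-G(x)\le\kappa\,\|h\|_1^{\,n-1}\langle w,h\rangle .
$$

**Replacing the signal by a decoy.** For fixed $n$, the lemma shows that on the order of $C^n$ scattered patches move the output at least as far as a typical signal set does. But fewer than $\sqrt m$ scattered patches are hidden by the fluctuations of the clutter. The model therefore fails when $C^n\ll\sqrt m$.

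### 4.2 From one head to many heads

With two heads the model can subtract, and Lemma 4.1 no longer applies. The next bound uses only the degree.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $Q=\max\{C^2,2C/q\}$. Every polynomial $F$ of degree at most $n$ in the entries of $\mathbf X$ satisfies*
$$
\mathrm{err}(F)\ge\frac12-n\Big(\frac{Q}{L^{1/n}}\Big)^c .
$$

The theorem allows any number of heads, any token dimension, residual connections and polynomial MLPs, provided the total degree is at most $n$. Two heads with scalar tokens already match it.

**Theorem 4.3.** *If $n=p^k$ and $2^pn\le C$, then*
$$
\mathcal E_{2,k}\le\frac{32n^2q}{C}+L\Big(\frac{8nq}{C}\Big)^n .
$$

**Corollary 4.1.** *For fixed $k$ and any $H\ge2$, possibly depending on $D$, the clutter threshold is $m^\star=C^{1+1/n}D^{1-1/n}$, where $n=p^k$.*

*Proof.* We have $m/m^\star=qL^{1/n}/C$. If this tends to $0$, apply Theorem 4.3. If it tends to infinity, then $Q/L^{1/n}\to0$ and Theorem 4.2 applies. The zero model has error $1/2$. ∎

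For one cubic layer, the second head thus moves the threshold from $C^6$ to $C^{4/3}D^{2/3}$. Both theorems are proved in Appendix B. The lower bound has two steps.

**Resampling one set.** In sparse images, rare events can dominate the variance of a polynomial. We therefore compare increments with the value of the polynomial itself. Define
$$
\psi_b(a)=\min\{1,|a|/|b|\}\quad(b\ne0),\qquad\psi_0(a)=\mathbf 1\{a\ne0\}.
$$
Each $\psi_b$ is even and subadditive.

**Lemma 4.2.** *Let $Z=(Z_1,\dots,Z_L)$ have independent components with arbitrary laws. Let $Z'$ be an independent copy, and obtain $Z^{(\ell)}$ from $Z$ by replacing $Z_\ell$ with $Z'_\ell$. Let $F$ be a finite sum of measurable real functions, each depending on at most $n$ components, where $n\ge2$. Put*
$$
V(Z)=\sum_{\ell=1}^L\mathbb E\Big[\psi_{F(Z)}\big(F(Z^{(\ell)})-F(Z)\big)^2\;\Big|\;Z\Big].
$$
*For an absolute constant $K$ and all $\varepsilon\in(0,1/2)$, we have $\mathbb P[V(Z)>(n/\varepsilon)^{Kn}]\le\varepsilon$.*

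The bound depends neither on $L$ nor on the laws of the components.

**From random sets to the signal set.** A random set almost never looks like a signal set. Polynomial interpolation connects the two at a much smaller cost than the inverse probability $(2/q)^C$.

**Lemma 4.3.** *Let $h$ be a polynomial of degree at most $n$ on $\mathbb R^C$. For all $b\in\mathbb R$ and $y\in\{\pm1\}$,*
$$
\psi_b\big(h(y,\dots,y)\big)^2\le e^3(n+1)^2Q^n\;\mathbb E_{x\sim\mu^{\otimes C}}\,\psi_b\big(h(x)\big)^2 .
$$

**Main insights of our analysis.** The constructions show where the two thresholds come from.

- One head can give a signal set $C^n$ times the effect of an isolated spurious patch. It cannot cancel the isolated patches, and they contribute noise of size $\sqrt m$.
- Two heads can compute products that vanish unless $n$ suitably placed patches are nonzero together. For fixed $n$ and sparse clutter, the remaining noise has size $\sqrt{L(Cq)^n}$. It reaches $C^n$ at the threshold of Corollary 4.1.

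## 5 Self-attention removes the need for depth

The preceding bounds allow the depth to grow with $D$. Let $k_H$ be the least $k\ge1$ with $\mathcal E_{H,k}\le1/4$.

**Theorem 5.1.** *At every clutter level $C\le m\le D$,*
$$
k_1=\log_p\frac{\log m}{\log C}+O(1),\qquad
k_H=\log_p\frac{\log D}{\log(C/q)}+O(1)\quad(H\ge2),
$$
*uniformly in $m$ and $H$. If $m=D^{1-\theta}$ for a fixed $\theta\in(0,1)$, then $k_H=\lceil\log_p(1/\theta)\rceil$ for all $H\ge2$ and all large $D$.*

**Theorem 5.2.** *At every clutter level $C\le m\le D$, some model of Definition 3.2 has error $o(1)$.*

Appendix C proves both statements. For constant $q$, fixing the attention weights in advance thus raises the required depth from one to $(1+o(1))\log_p\log D$. The two simplifications of JSL cause this loss only in combination. Self-attention succeeds with their polynomial activation. Positional attention succeeds with a threshold activation, since it can then compute their labeling function.

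## Conclusion, limitations and future works

Patch association does not by itself ensure generalization. With the activation of JSL and fixed depth, one head tolerates only polylogarithmic clutter. Two heads tolerate polynomial clutter, and no polynomial classifier of the same degree has a higher threshold.

We do not prove that gradient descent finds our constructions, and we do not bound their weights. Whether training reaches the two-head threshold is a natural next question. Theorem 4.1 uses scalar tokens, because an MLP with several channels can subtract without a second head. Theorem 4.2 has no such restriction, but it does not cover ReLU, GELU or layer normalization. We also leave open the limiting error when $m/m^\star$ tends to a positive constant.

## References

- A. Back de Luca, G. Giapitzakis, S. Yang, P. Veličković, K. Fountoulakis. Positional attention: expressivity and learnability of algorithmic computation. arXiv:2410.01686, 2024.
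- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.
- E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.
- I. Diakonikolas, D. Kane, S. Liu, T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.
- I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory of Computing*, 2014.
- A. Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. ICLR, 2021.
- S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
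- Y. Huang, Z. Wen, Y. Chi, Y. Liang. A theoretical analysis of self-supervised learning for Vision Transformers. arXiv:2403.02233, 2024.
- S. Jelassi, M. Sander, Y. Li. Vision Transformers provably learn spatial structure. NeurIPS, 2022. arXiv:2210.09221.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 2014.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- H. Li, M. Wang, S. Liu, P.-Y. Chen. A theoretical understanding of shallow Vision Transformers: learning, generalization, and sample complexity. ICLR, 2023.
- R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 2016. arXiv:1507.00829.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
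- F. Urrutia, J. Salas, A. Kozachinskiy, C. Buc Calderon, H. Pasten, C. Rojas. Decoupling positional and symbolic attention behavior in Transformers. arXiv:2511.11579, 2025.
- G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.
- T. Ye et al. Differential Transformer. arXiv:2410.05258, 2024.

## A Analysis in the single-head case

### A.1 Lower bound

*Proof of Theorem 4.1, item 1.* Put
$$
\Lambda=\frac{(1024C)^n}{C},\qquad r=\frac{2\Lambda}{\varepsilon L},\qquad\text{so that}\qquad\frac{4Dr^2}{q}=\frac{16s}{\varepsilon^2}.
$$
If $r>1/2$, then $16s/\varepsilon^2>D\ge C$. The claimed bound is then nonpositive, because $1-\sqrt{1-u}\le u$ on $[0,1]$. So assume $r\le1/2$.

**Reduction to a positive function.** Condition on all the $\boldsymbol\xi_j$, and view $F$ as a function of $x$. The tokens $z_j^{(0)}$ are affine in $x_j$ with the common slope $\langle\mathbf v,\mathbf w^*\rangle$. Softmax weights are nonnegative and $\sigma$ is odd. By induction, the tokens of layer $t$ are positive of depth $t$ up to one common sign. Hence $F=G$ or $F=-G$, with $G$ positive of depth $k$.

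Positive functions are nondecreasing. If $F=-G$, then $\mathbb P[F>0\mid y=1]\le\mathbb P[F>0\mid y=-1]$, and the error is at least $1/2$. We may thus assume $F=G$.

**The decoy dominates most signal sets.** Draw $x\sim\mu^{\otimes D}$ and let $J=\{j:x_j<1\}$. Obtain $x^\ell$ from $x$ by setting the coordinates in $\mathcal S_\ell$ to $1$. For uniform $\ell$, the vector $x^\ell$ has the data distribution given $y=1$. Let $R$ contain each element of $J$ independently with probability $r$. The *decoy* is $x+\mathbf 1_R$, and we denote its law by $\mathbb P_+$.

Condition on $x$. With $w_j$ as in Lemma 4.1, put $W_\ell=\sum_{j\in\mathcal S_\ell\cap J}w_j$. The vector $x^\ell-x$ has entries in $\{0,1,2\}$ and is supported on $\mathcal S_\ell\cap J$. The lemma gives
$$
G(x^\ell)-G(x)\le2\kappa(2C)^{n-1}W_\ell,\qquad G(x+\mathbf 1_R)-G(x)\ge\kappa^{-1}\sum_{j\in R}w_j .
$$
Since $2\kappa^2(2C)^{n-1}=\Lambda$, it follows that
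$$
\sum_{j\in R}w_j\ge\Lambda W_\ell\quad\Longrightarrow\quad G(x+\mathbf 1_R)\ge G(x^\ell).\tag{1}
$$

Let $\tau$ be the $\lceil\varepsilon L\rceil$-th largest of the $W_\ell$. At least $\varepsilon L$ sets have $W_\ell\ge\tau$, and at least $(1-\varepsilon)L$ have $W_\ell\le\tau$. We claim that
$$
\mathbb P\Big[\sum_{j\in R}w_j<\Lambda\tau\;\Big|\;x\Big]\le e^{-C}.\tag{2}
$$
This is clear if $\tau=0$. Otherwise, $Y=\sum_{j\in R}\min\{1,w_j/\tau\}$ is a sum of independent variables in $[0,1]$. Each set with $W_\ell\ge\tau$ contributes at least $r$ to its mean, so $\mathbb EY\ge r\varepsilon L=2\Lambda$. Chernoff's bound gives $\mathbb P[Y<\Lambda]\le e^{-\Lambda/4}\le e^{-C}$, which proves (2).

By (1) and (2), with probability at least $1-e^{-C}$ we have $G(x+\mathbf 1_R)\ge G(x^\ell)$ for at least $(1-\varepsilon)L$ values of $\ell$. Therefore
$$
\mathbb P[G\le0\mid y=1]\ge(1-\varepsilon)\big(\mathbb P_+[G\le0]-e^{-C}\big).
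$$
The function $x\mapsto-G(-x)$ is also positive of depth $k$. Let $\mathbb P_-$ be the image of $\mathbb P_+$ under $x\mapsto-x$. The same domination yields
$$
\mathbb P[G>0\mid y=-1]\ge(1-\varepsilon)\big(\mathbb P_-[G>0]-e^{-C}\big).
$$
Averaging the two inequalities, the error given the $\boldsymbol\xi_j$ is at least
$$
\frac{1-\varepsilon}{2}\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)-e^{-C}.\tag{3}
$$

**The two decoys are hard to distinguish.** Under $\mathbb P_+$ the coordinates are independent. Each equals $1$ with probability $a=q/2+r(1-q)$ and $-1$ with probability $b=q(1-r)/2$. We have $0\le a-b\le r$ and $b\ge q/4$. Hence
$$
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)=D(a-b)\log\frac ab\le\frac{D(a-b)^2}{b}\le\frac{16s}{\varepsilon^2}.
$$
Insert the inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ of Bretagnolle and Huber (1979) into (3), and average over the $\boldsymbol\xi_j$. ∎

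### A.2 Upper bound

*Proof of Theorem 4.1, item 2 and the final claims.* Take $\mathbf v=\mathbf w^*$ and no biases. In every layer, give the pair $(i,j)$ the score $\lambda$ if $i$ and $j$ lie in the same set, and $0$ otherwise. This is a Gram matrix with perfect patch association. Let $\alpha_{1,1}=Ca$ and $\alpha_{t,1}=1$ for $t>1$.

Put $u_\ell=\sum_{j\in\mathcal S_\ell}x_j$. Letting $\lambda\to\infty$ and then $a\to\infty$ gives
$$
\frac{F}{Ca^n}\longrightarrow G=\sum_{\ell=1}^Lu_\ell^n .
$$
Since $x$ takes finitely many values, some finite parameters give $FG>0$ whenever $G\ne0$.

Let $u$ be a sum of $C$ independent variables of law $\mu$. As $n$ is odd, $yG$ has mean $C^n$ and variance $(L-1)\mathbb Eu^{2n}$. Given the number $N$ of its nonzero terms, $u$ is a sum of $N$ random signs. Thus $\mathbb E[u^{2n}\mid N]\le(2n-1)!!\,N^n\le n^nN^n$. Also $\mathbb EN^n=Cq\,\mathbb E(1+N')^{n-1}$, where $N'\sim\mathrm{Bin}(C-1,q)$. Chebyshev's inequality and $LCq=m$ give
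$$
\mathcal E_{1,k}\le\mathbb P[yG\le0]\le\frac{m\,n^n\,\mathbb E(1+N')^{n-1}}{C^{2n}}.
$$
The first bound follows from $1+N'\le C$. If $Cq\le1$, then $\mathbb Ee^{N'}\le e^{e-1}$, so the moment above is bounded in terms of $n$. This is the second bound.

Now fix $k$. If $m=o(C^{2n})$, then $Cq\to0$ and item 2 gives $\mathcal E_{1,k}\to0$. Otherwise $s$ is bounded along a subsequence, and item 1 with $\varepsilon=1/2$ keeps the error away from zero along it. If $s\to0$, item 1 with $\varepsilon=s^{1/4}$ gives $\mathcal E_{1,k}\ge1/2-o(1)$, and the zero model has error $1/2$. This last step does not need $k$ to be fixed. ∎

### A.3 Auxiliary lemma

*Proof of Lemma 4.1.* Fix $t\in\mathbb R$. For $u\ge0$, put
$$
\phi(u)=\sigma(t+u)-\sigma(t),\qquad\phi_0(u)=\nu u+p\,4^{-p}\,u\,\big(|t|^{p-1}+u^{p-1}\big).
$$
We first show that
$$
\phi_0\le\phi\le8^p\phi_0.\tag{4}
$$
Write $\phi(u)=\nu u+p\int_t^{t+u}z^{p-1}dz$, and recall that $p-1$ is even. The upper bound follows from $z^{p-1}\le2^{p-2}(|t|^{p-1}+u^{p-1})$.

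For the lower bound, we claim that $|z|\ge\max\{|t|,u\}/4$ on at least half of the interval. If $|t|\ge u$, take its first half. If $|t|<u$, remove $(-u/4,u/4)$. The integral is therefore at least $(u/2)(\max\{|t|,u\}/4)^{p-1}$, which gives (4).

The function $\phi_0$ is a nonnegative combination of $u$ and $u^p$. For $a\ge1$ and $u_1,\dots,u_r\ge0$, it satisfies
$$
\phi_0(au)\le a^p\phi_0(u),\qquad\sum_i\phi_0(u_i)\le\phi_0\Big(\sum_iu_i\Big)\le r^{p-1}\sum_i\phi_0(u_i).\tag{5}
$$

We now prove the lemma by induction on $k$, with constants $\kappa_0=1$ and $\kappa_{k+1}=(8\kappa_k)^p$. Depth $0$ is immediate. Suppose that $G$ satisfies the inequalities with $\kappa_k$ and $n=p^k$, and take $t=G(x)$. The increments of $\sigma\circ G$ along $e_j$ and $h$ are $\phi(w_j)$ and $\phi(\Delta)$, where $\Delta=G(x+h)-G(x)$. By (4) and (5),
$$
\phi(\Delta)\ge\kappa_k^{-p}\sum_jh_j\phi_0(w_j)\ge\kappa_{k+1}^{-1}\sum_jh_j\phi(w_j)
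$$
and
$$
\phi(\Delta)\le8^p\kappa_k^p\,\|h\|_1^{\,p(n-1)+p-1}\sum_jh_j\phi_0(w_j)\le\kappa_{k+1}\|h\|_1^{\,pn-1}\sum_jh_j\phi(w_j).
$$
Both inequalities are preserved by nonnegative combinations and by adding constants. Finally, $\log_8\kappa_k=p+\dots+p^k\le3n/2$. ∎

## B From one head to many heads

### B.1 Lower bound for polynomial classifiers

*Proof of Theorem 4.2.* Let $Z$ be a null image, with components $Z_\ell=(x_j,\boldsymbol\xi_j)_{j\in\mathcal S_\ell}$. Independently, draw $y$, $\ell^*$ and fresh Gaussian noise $\boldsymbol\xi'$ for $C$ patches. Replacing $Z_{\ell^*}$ by $((y,\dots,y),\boldsymbol\xi')$ produces a data point $\mathbf X$ with label $y$.

Given $Z$, $\ell^*$ and $\boldsymbol\xi'$, define
$$
h(u)=F\big(Z\text{ with }Z_{\ell^*}\text{ replaced by }(u,\boldsymbol\xi')\big)-F(Z),\qquad u\in\mathbb R^C .
$$
This is a polynomial of degree at most $n$. If $\mathrm{sign}\,F(\mathbf X)\ne\mathrm{sign}\,F(Z)$, then $\psi_{F(Z)}(h(y,\dots,y))=1$. This also holds when $F(Z)=0$. Apply Lemma 4.3, and average over $y$, $\boldsymbol\xi'$ and $\ell^*$:
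$$
\mathbb P\big[\mathrm{sign}\,F(\mathbf X)\ne\mathrm{sign}\,F(Z)\mid Z\big]\le\frac{e^3(n+1)^2Q^n}{L}\,V(Z).
$$
Every monomial of $F$ involves at most $n$ sets. By Lemma 4.2, for all $\varepsilon\in(0,1/2)$,
$$
\mathbb P\big[\mathrm{sign}\,F(\mathbf X)\ne\mathrm{sign}\,F(Z)\big]\le\varepsilon+e^3(n+1)^2(n/\varepsilon)^{Kn}\,\frac{Q^n}{L}.\tag{6}
$$

Put $\delta=n(Q/L^{1/n})^c$, so that $Q^n/L=(n/\delta)^{-n/c}$. We may assume $\delta<1/2$, and then $n/\delta\ge4$. Take $\varepsilon=\delta/2$. We have
$$
n/\varepsilon\le(n/\delta)^2,\qquad e^3(n+1)^2\le(n/\delta)^{2n},\qquad1/\varepsilon\le(n/\delta)^n .
$$
With $c=1/(2K+3)$, the second term in (6) is therefore at most $\varepsilon$. The signs differ with probability at most $\delta$. Since $Z$ is independent of $y$, we conclude that $\mathrm{err}(F)\ge1/2-\delta$. ∎

### B.2 Two heads attain the bound

*Proof of Theorem 4.3.* Put $b=\lfloor C/(2n)\rfloor\ge C/(4n)$ and $\eta=8nq/C\ge2q/b$. The claimed bound is $4n\eta+L\eta^n$, so we may assume $n\eta\le1$. Note that $n<C<L$.

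**The statistic.** In each $\mathcal S_\ell$, choose $2n$ disjoint subsets $U_{\ell,t},U'_{\ell,t}$ of size $b$, for $t\in[n]$. Reading set indices modulo $L$, define
$$
Y_{\ell,t}=\sum_{j\in U_{\ell,t}}x_j-\sum_{j\in U'_{\ell+t,t}}x_j,\qquad G=\sum_{\ell=1}^L\prod_{t=1}^nY_{\ell,t}.
$$
The second sum makes the coefficients of $Y_{\ell,t}$ add up to zero, as the implementation below requires.

Given $y$ and $\ell^*$, the $Y_{\ell,t}$ are independent. The variables $Y_{\ell^*,t}$ have mean $yb$ and variance $bq$. The variables $Y_{\ell^*-t,t}$ have mean $-yb$ and variance $bq$. All others are centered with variance $2bq$. A product with $\ell\ne\ell^*$ has at most one noncentered factor, so it is centered. Thus $yG$ has mean $b^n$, and
$$
\mathrm{Var}(yG)\le(b^2+bq)^n-b^{2n}+n(b^2+bq)(2bq)^{n-1}+L(2bq)^n .
$$
Chebyshev's inequality gives
$$
\mathbb P[yG\le0]\le e^{n\eta}-1+2n\eta^{n-1}+L\eta^n\le4n\eta+L\eta^n .
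$$

**The implementation.** Take $\mathbf v=\mathbf w^*$ and no biases. Let $\mathbf M$ be any $D\times D$ matrix with zero row sums. For large $\alpha$, the matrices with entries $S^\pm_{ij}=1/D\pm M_{ij}/(2\alpha)$ are positive and row-stochastic. They are therefore softmax matrices, and $\mathbf M=\alpha(\mathbf S^+-\mathbf S^-)$. So a two-head layer can compute $\mathbf z\mapsto\sigma(\mathbf M\mathbf z)$.

We use the polarization identity
$$
\sum_{\epsilon\in\{\pm1\}^p}\sigma\Big(\epsilon_1\cdots\epsilon_p\sum_{i=1}^p\epsilon_is_i\Big)=2^p\,p!\;s_1\cdots s_p.\tag{7}
$$
To check it, move $\epsilon_1\cdots\epsilon_p$ outside the odd function $\sigma$. Summing over $\epsilon$ then removes every monomial in which some $s_i$ has an even exponent.

In the first layer, divide $Y_{\ell,1},\dots,Y_{\ell,n}$ into groups of $p$. For each group, use $2^p$ tokens to compute the summands of (7). This takes $L2^pn/p<D$ tokens. Give the remaining tokens zero rows, so that they are identically zero.

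Each later layer applies (7) to groups of $p$ products from the previous layer, with the same $\ell$. Each of those products is, up to a common positive factor, a sum of $2^p$ tokens. We make every row sum zero by adjusting its coefficient on a zero token, and we again set the unused tokens to zero. After $k$ layers, the sum of all tokens is a positive multiple of $G$. ∎

### B.3 Auxiliary lemmas

*Proof of Lemma 4.2.* We start with a multilinear polynomial $g$ of degree at most $n$ on $\{\pm1\}^L$. Let $z$ be uniform, and let $\Delta_\ell(z)$ be the change in $g$ when $z_\ell$ is flipped. Take the decision tree and the number $R_0=(n/\varepsilon)^{O(n)}$ of Lemma D.2. Write $g_\rho$ for the restriction of $g$ to the leaf $\rho$ reached by $z$.

Given $\rho$, the coordinates that the tree did not query are uniform. Parseval's identity gives
$$
\mathbb E\Big[\sum_{\ell\text{ not queried}}\Delta_\ell(z)^2\;\Big|\;\rho\Big]=4\sum_T|T|\,\widehat{g_\rho}(T)^2\le4n\,\mathrm{Var}(g_\rho).
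$$
By Markov's inequality and Lemma D.2, with probability at least $1-2\varepsilon$ we have both
$$
\sum_{\ell\text{ not queried}}\Delta_\ell(z)^2\le\frac{4n}{\varepsilon}\mathrm{Var}(g_\rho)\qquad\text{and}\qquad g(z)^2\ge\frac{\mathrm{Var}(g_\rho)}{R_0^2}.
$$
If $\mathrm{Var}(g_\rho)=0$, all these increments vanish. At most $R_0$ coordinates are queried, and $\psi\le1$. Hence
$$
\mathbb P\Big[\sum_{\ell=1}^L\psi_{g(z)}\big(\Delta_\ell(z)\big)^2>R_1\Big]\le2\varepsilon,\qquad R_1=R_0+\frac{4nR_0^2}{\varepsilon}.\tag{8}
$$

For the general case, draw independent copies $Z^{+1},Z^{-1}$ of $Z$ and put $g(z)=F(Z_1^{z_1},\dots,Z_L^{z_L})$. Each summand of $F$ depends on at most $n$ coordinates of $z$, so $g$ has degree at most $n$. For uniform $z$, the selected and unselected components have the joint law of $(Z,Z')$. Apply (8) given $Z^{\pm1}$. It shows that
$$
U=\sum_{\ell=1}^L\psi_{F(Z)}\big(F(Z^{(\ell)})-F(Z)\big)^2
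$$
exceeds $R_1$ with probability at most $2\varepsilon$.

Given $Z$, the summands of $U$ are independent and lie in $[0,1]$. So $U$ has conditional mean $V(Z)$ and conditional variance at most $V(Z)$. Suppose $V(Z)>2R_1$, and note that $2R_1\ge8$. Chebyshev's inequality gives $\mathbb P[U\le R_1\mid Z]\le4/V(Z)\le1/2$. It follows that $\mathbb P[V(Z)>2R_1]\le4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. Since $n/\varepsilon\ge4$, all constants can be absorbed in the exponent $Kn$. ∎

*Proof of Lemma 4.3.* For $T\subseteq[C]$, obtain $x^T$ from $x$ by setting the coordinates in $T$ to $y$. For fixed $x$, the value $h(x^T)$ is a polynomial of degree at most $n$ in $\mathbf 1_T$. Möbius inversion gives
$$
h(y,\dots,y)=\sum_{|U|\le n}\sum_{T\subseteq U}(-1)^{|U\setminus T|}h(x^T)=\sum_{|T|\le n}c_T\,h(x^T).
$$
For $|T|=t$, the coefficient is the integer
$$
c_T=\sum_{i=0}^{n-t}(-1)^i\binom{C-t}{i}=(-1)^{n-t}\binom{C-t-1}{n-t},
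$$
which equals $1$ if $t=C$. In all cases $|c_T|\le C^{n-t}$.

Let $x\sim\mu^{\otimes C}$, $\lambda=Cq/2$ and $N=\#\{j:x_j=y\}$. The law of $x^T$ is the law of $x$ conditioned on $x_j=y$ for all $j\in T$. This event has probability $(q/2)^{|T|}$. Since $\psi_b$ is even and subadditive, and the $c_T$ are integers,
$$
\psi_b\big(h(y,\dots,y)\big)\le\sum_{|T|\le n}C^{n-|T|}\,\mathbb E\,\psi_b\big(h(x^T)\big)=C^n\sum_{t=0}^n\lambda^{-t}\,\mathbb E\Big[\binom Nt\psi_b\big(h(x)\big)\Big].\tag{9}
$$
A set of size $j$ is the union of at most $3^j$ ordered pairs of subsets. Therefore
$$
\mathbb E\binom Nt^2\le\sum_{j=t}^{2t}\binom Cj3^j\Big(\frac q2\Big)^j\le\sum_{j=t}^{2t}\frac{(3\lambda)^j}{j!}\le e^3\max\{\lambda^t,\lambda^{2t}\}.
$$
By Cauchy–Schwarz, the right side of (9) is at most
$$
e^{3/2}(n+1)\,C^n\max\{1,\lambda^{-1}\}^{n/2}\,\big(\mathbb E\,\psi_b(h(x))^2\big)^{1/2}.
$$
Square this and use $C^2\max\{1,\lambda^{-1}\}=Q$. ∎

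## C Depth and self-attention

*Proof of Theorem 5.1.*

**One head.** Put $N_1=\log m/\log C\ge1$. If $n=p^k\le N_1/5$, then $(1024C)^{2n}\le C^{4n}\le m^{4/5}$. Thus $s\le m^{-1/5}\to0$, and Theorem 4.1 gives error $1/2-o(1)$.

Conversely, let $n$ be the least power of $p$ with $n\ge4N_1$. Then $n\le4pN_1\le\log D\le\sqrt C$. Theorem 4.1 gives $\mathcal E_{1,k}\le mC^{-n/2}\le1/m$.

**Several heads.** Put $N_2=\log D/\log(C/q)$, which is at least $1$ because $m\ge C$. Suppose $n\le c'N_2$ for a small constant $c'>0$. We have $L\ge\sqrt D$, $Q\le(C/q)^2$ and $n\le C/q$. Hence
$$
n\Big(\frac Q{L^{1/n}}\Big)^c\le\Big(\frac Cq\Big)^{1+2c-c/(2c')}.
$$
This tends to zero for a sufficiently small absolute $c'$. Theorem 4.2 then gives error $1/2-o(1)$.

Conversely, let $n$ be the least power of $p$ with $n\ge4N_2$. Then $n\le4p\log D/\log C=o(\sqrt C)$. Theorem 4.3 applies and gives
$$
\mathcal E_{2,k}\le o(1)+L(q/C)^{n/2}\le o(1)+1/D .
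$$

Finally, let $m=D^{1-\theta}$ and fix $k$. The ratio $m/m^\star=C^{-1-1/n}D^{1/n-\theta}$ tends to $0$ if $n\ge1/\theta$, and to infinity otherwise. Corollary 4.1 gives the last claim. ∎

*Proof of Theorem 5.2.* Each token will look for the smallest $x_j$ in its set. If that value is $1$, it will attend to a reserved group of patches instead. This group acts as an attention sink in the sense of Xiao et al. (2024).

**Scores and values.** Choose orthonormal vectors $\mathbf f_1,\dots,\mathbf f_L$ orthogonal to $\mathbf w^*$. Write $\ell(j)$ for the index of the set containing $j$. Put $\mathbf p_j=M\mathbf f_{\ell(j)}$ and $\pi_\ell(\mathbf u)=\langle\mathbf f_\ell,\mathbf u\rangle/M$. Define $\mathbf W$ and $\mathbf v$ by
$$
\mathbf u^\top\mathbf W\mathbf u'=\lambda\sum_\ell\pi_\ell(\mathbf u)\Big(\sum_{\ell'}a_{\ell\ell'}\,\pi_{\ell'}(\mathbf u')-\langle\mathbf w^*,\mathbf u'\rangle\Big),\qquad\langle\mathbf v,\mathbf u\rangle=\sum_\ell c_\ell\,\pi_\ell(\mathbf u).
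$$
As $M\to\infty$, the score of $(i,j)$ tends almost surely to $\lambda(a_{\ell(i)\ell(j)}-x_j)$. The value of patch $j$ tends to $c_{\ell(j)}$.

Call the first $r=\lceil L/\sqrt m\rceil<L$ sets *sinks*. Put $c_\ell=1$ for sinks and $c_\ell=-1/(2D)$ otherwise. For $\ell>r$, put $a_{\ell\ell}=0$, put $a_{\ell\ell'}=-3/2$ if $\ell'\le r$, and put $a_{\ell\ell'}=-4$ for the remaining $\ell'$. For $\ell\le r$, put $a_{\ell\ell'}=a_{L\ell'}$. Thus a token outside the sinks inspects its own set, and a token in a sink inspects $\mathcal S_L$.

**Correctness.** Consider the event that the signal set is not a sink, some sink patch has $x_j=-1$, and no set other than the signal set is identically $1$. It fails with probability at most
$$
\frac rL+\Big(1-\frac q2\Big)^{rC}+L2^{-C}\le\frac1{\sqrt m}+\frac1L+e^{-\sqrt m/2}+L2^{-C}=o(1).
$$
On this event, measure the limiting scores of a token in units of $\lambda$. The highest sink score is $-1/2$. The highest score in the inspected set is $-1$ if that set is identically $1$, and at least $0$ otherwise. All other scores are at most $-3$.

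As $\lambda\to\infty$, the argument of $\sigma$ therefore tends to $1$ if the inspected set is identically $1$, and to $-1/(2D)$ otherwise. For $y=-1$, the limiting output is $-D\sigma(1/(2D))<0$. For $y=1$, it is at least $\sigma(1)-D\sigma(1/(2D))\ge\sigma(1)/2>0$.

There are finitely many $x$, so one finite $\lambda$ gives these strict signs on the whole event in the limit $M\to\infty$. By almost sure convergence, some finite $M$ then adds at most $1/D$ to the error. ∎

## D Technical lemmas

Let $g=\sum_T\widehat g(T)\prod_{i\in T}z_i$ be a polynomial on the uniform cube $\{\pm1\}^L$, with standard deviation $\mathrm{sd}(g)$. Put $\mathrm{Inf}_i(g)=\sum_{T\ni i}\widehat g(T)^2$. We call $g$ *$\tau$-regular* if $\max_i\mathrm{Inf}_i(g)\le\tau\sum_i\mathrm{Inf}_i(g)$.

The next statement is Propositions 3.1 and 4.1 in the arXiv version of Meka et al. (2016), with their absolute constants merged. Its first item rests on the Carbery–Wright inequality and on the invariance principle of Mossel, O'Donnell and Oleszkiewicz.

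**Lemma D.1 (Meka, Nguyen and Vu).** *There is an absolute constant $K_0\ge2$ such that the following holds for every $n\ge2$ and every $g$ of degree at most $n$.*

1. *If $g$ is nonconstant and $\tau$-regular, then for all $a>0$,*
$$
\mathbb P\big[|g|\le a\,\mathrm{sd}(g)\big]\le K_0n\big(a^{1/n}+\tau^{1/(4n+1)}\big).
$$
2. *Let $\tau,\beta\in(0,1/3)$, let $J\ge1$ be an integer, and put $\tau'=(K_0n\log n\log(1/\tau))^n\tau$. There is a decision tree of depth at most $K_0Jn(\log\log(1/\beta)+\log n)/\tau$ with the following property. With probability at least $1-(1-K_0^{-n})^J$, the restriction $g_\rho$ to the leaf reached by a uniform input is either $\tau'$-regular or satisfies*
$$
\mathrm{sd}(g_\rho)\le|\mathbb Eg_\rho|\qquad\text{and}\qquad\mathbb P\big[|g_\rho-\mathbb Eg_\rho|>|\mathbb Eg_\rho|/2\big]\le\beta .
$$

The original statement assumes that its depth bound is at most $L$. Otherwise, the tree that queries every variable has the required property.

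**Lemma D.2.** *Let $g$ have degree at most $n$, where $n\ge2$, and let $\varepsilon\in(0,1/2)$. For some $R_0=(n/\varepsilon)^{O(n)}$ depending only on $n$ and $\varepsilon$, there is a decision tree of depth at most $R_0$ such that*
$$
\mathbb P\big[|g(z)|<\mathrm{sd}(g_\rho)/R_0\big]\le\varepsilon,
$$
*where $\rho$ is the leaf reached by $z$.*

*Proof.* Apply Lemma D.1 with
$$
\beta=\frac\varepsilon4,\qquad J=\Big\lceil K_0^n\log\frac4\varepsilon\Big\rceil,\qquad a=\Big(\frac{\varepsilon}{4K_0n}\Big)^n,\qquad\tau=\Big(\frac\varepsilon n\Big)^{K_1n}.
$$
Since $n/\varepsilon\ge4$, a sufficiently large absolute constant $K_1$ gives
$$
\tau'\le\big(K_0K_1(\varepsilon/n)^{K_1-4}\big)^n\le\Big(\frac{\varepsilon}{4K_0n}\Big)^{4n+1}.
$$
Consider the event $|g(z)|<a\,\mathrm{sd}(g_\rho)$. It is empty at a constant leaf. At a nonconstant $\tau'$-regular leaf, item 1 bounds its probability by $\varepsilon/2$. At a leaf of the second kind, its probability is at most $\beta$, because $a\le1/2$. The other leaves have total probability at most $\varepsilon/4$. So the event has probability at most $\varepsilon$. Both $1/a$ and the depth bound are at most $(n/\varepsilon)^{O(n)}$, and we take $R_0$ to be the larger of the two. ∎
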